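# When Overfitting Is Necessary: A Sharp Memorization Threshold for Learning from Class-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Chen (2025) argued that two-layer networks can turn memorized class-dependent noise into useful implicit features. We determine how much of this memorization is unavoidable, measured by the information a model holds about its training set beyond the data distribution. Consider $d$-dimensional Gaussian classes with a common, well-conditioned noise spectrum, independent random orientations, and noise correlation ratio $1+\gamma$. For every such spectrum and all class sizes $C\gamma^{-2}\le n\le cd$, the least memorization of an accurate learner is $\Theta(d/\gamma^2)$. At the smallest workable sample size this is a constant number of bits per coordinate of the whole dataset, and additional samples in this range do not reduce its order. For noise with $r$ spikes of strength $\lambda$, where $\sqrt d\ll r\ll d$, the plateau ends exactly at the Baik–Ben Arous–Péché (BBP) threshold $n=d/\lambda^2$. There the cost falls from $\Theta(d^3/r^2)$ to $\Theta(d^2/n)$. The lower bounds hold for all algorithms, and explicit two-layer ReLU networks attain them. As a consequence, overparameterization is necessary for generalization below the threshold and unnecessary above it.

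## 1 Introduction

The theory of benign overfitting describes when a network can memorize noise without losing accuracy (Cao et al., 2022; Kou et al., 2023). Experiments on long-tailed data suggest a stronger statement: accuracy is lost when memorization is prevented (Feldman & Zhang, 2020). Xu and Chen (2025) proposed a mechanism for this. If the noise covariance depends on the class, then memorized training noise correlates with test noise from the same class. They measured the effect by a *noise correlation ratio* $\Gamma$. For large $\Gamma$, they bounded the error of gradient descent on a subpopulation defined through the trained weights.

An analysis of one algorithm cannot show that memorization is needed. Another learner might extract the implicit features and discard the noise. We therefore ask:

<p align="center"><i>How much of its training noise must any accurate learner keep, and at what sample size can it stop?</i></p>

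We answer this question up to constant factors for Gaussian noise with randomly oriented covariances. Our contributions are as follows.

- **A memorization plateau.** When class sizes are at most a small multiple of $d$, the optimal memorization is $\Theta(d/(\Gamma-1)^2)$ for every well-conditioned spectrum. It can be $\Theta(nd)$ with only two classes, each having polynomially many examples.
- **A sharp phase transition.** For spiked noise, the plateau lasts until $(1-\eta)$ times the BBP threshold, for any fixed $\eta>0$. By $(1+\eta)$ times the threshold, the cost has dropped by a factor that can be of order $d$.
- **Optimal networks.** Two-layer ReLU networks attain both rates, with small error on the entire test distribution. The lower bounds also give limits on model size and privacy that apply to every architecture.
- **A proof technique.** We bound the test advantage of any learner by its memorization and the sensitivity of the Bayes predictor. We control that sensitivity up to the BBP threshold by choosing a metric in which the posterior is positively curved.

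### 1.1 Related Work

**Memorization in neural networks and regression.** Building on class-dependent noise, Zhang et al. (2026) showed that DP-SGD harms long-tailed examples. Their result concerns one training procedure. Cheng et al. (2022) and Cheng and Barber (2026) studied when small training error is necessary in linear regression. Bubeck and Sellke (2021) proved that *robust interpolation* requires about $nd$ parameters. Our bound on model size assumes only test accuracy.

**Information-theoretic analyses of memorization.** Following Feldman (2020), Brown et al. (2021) gave tasks that require memorizing $\Omega(nd)$ bits, and P. Xu (2026) obtained sharp constants for tasks of this kind. That cost comes from many clusters that are each observed once. Feldman, Kornowski and Lyu (2025) studied repeated observations of a cluster. In their Gaussian problem the classes differ in their means, and the cost is about $d/n$, so it decays from the first sample on. Feldman, Lyu and Talwar (2026) proved tight bounds for estimation, including a bound of order $d^2/n$ for rank-one PCA at fixed accuracy. Our bound above the threshold is a classification counterpart of theirs. To our knowledge, the plateau and the sharp drop are new.

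### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Matrix manifolds carry the metric induced by $\|\cdot\|_F$, and $dU$ is Haar probability measure on $SO(d)$. Information is measured in nats. Constants $c,C>0$ may change from line to line. They, and the constants in $O,\Omega,\Theta$, depend only on the fixed parameters in Condition 3.1.

## 2 Problem Setup

**Data distribution.** Let $D\ne I$ be a diagonal $d\times d$ matrix with $\operatorname{Tr}D=d$ and $\kappa^{-1}I\preceq D\preceq\kappa I$.

1. Draw $\theta=(U_1,\dots,U_K)$ independently from Haar measure. Set $A_k=U_kD^{1/2}$ and $\Sigma_k=A_kA_k^\top$.
2. An example of class $k$ is $x=A_k\zeta$ with $\zeta\sim N(0,I_d)$.

The training set is $\mathcal S=(S_1,\dots,S_K)$. The columns of $S_k\in\mathbb R^{d\times n_k}$ are examples of class $k$, independent given $\theta$. We order the classes so that $n_1\ge\dots\ge n_K$.

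This is the noise patch of Xu and Chen, with Gaussian coordinates. We omit their feature patch because it is noiseless, so an unrestricted learner could read the label from it. For balanced classes, their noise correlation ratio, with its denominator averaged over $\theta$, is

$$
\Gamma=\frac{\|A_k^\top A_k\|_F^2}{\mathbb E\|A_k^\top A_j\|_F^2}=1+\gamma,\qquad \gamma:=\frac{\|D-I\|_F^2}{d}\le\kappa .
$$

We call the noise *spiked* if $D$ is proportional to $I+\lambda\operatorname{diag}(I_r,0)$. In that case we may take $\kappa=1+\lambda$, and $\gamma=\Theta(r/d)$ for $r\le d/2$.

**Learner model.** A learner knows $D$. It is any randomized map from $\mathcal S$ to a model $M$ that determines a classifier $h_M:\mathbb R^d\to[K]$. Our upper bounds use two-layer ReLU networks

$$
h(x)=\arg\max_kF_k(x),\qquad F_k(x)=\frac1m\sum_{i=1}^m\sigma(\langle w_{k,i},x\rangle),\qquad \sigma(t)=\max\{t,0\}. \tag{1}
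$$

**Test loss.** Let $\mathcal L_k$ be the probability of misclassifying a fresh example of class $k$, averaged over all randomness. Let $p_k$ be the probability that $h_M$ outputs $k$ on an example from a new class with an independent orientation. Define the advantage

$$
\mathrm{adv}_k=1-\mathcal L_k-p_k .
$$

Since $\sum_kp_k=1$, the class-averaged accuracy is $1/K+\frac1K\sum_k\mathrm{adv}_k$.

**Memorization.** We use the excess memorization of Brown et al. (2021) and Feldman et al. (2025):

$$
\mathrm{mem}=I(M;\mathcal S\mid\theta),\qquad I_k=I(M;S_k\mid\theta).
$$

Conditioning on $\theta$ means that knowledge of the class covariances is not counted. Since the $S_k$ are independent given $\theta$, we have $\sum_kI_k\le\mathrm{mem}$. Let $\mathrm{Mem}_\varepsilon$ be the infimum of $\mathrm{mem}$ over learners with $\max_k\mathcal L_k\le\varepsilon$.

## 3 Main Results

**Condition 3.1.** Fix $K\ge2$, $\varepsilon\in(0,1/4]$, $\eta\in(0,1)$, $\kappa>1$ and $\lambda>0$. For a sufficiently large constant $C_0$, we work in one of two settings.

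- (a) The spectrum $D$ is arbitrary as in Section 2, and $d\ge C_0$.
- (b) The noise is spiked with strength $\lambda$, and $C_0\le r\le d/C_0$.

**Definition 3.2 (Tail and head sizes).** In setting (a), $n$ is a *tail size* if $n\le d/C_0$. In setting (b), $n$ is a *tail size* if $n\le(1-\eta)d/\lambda^2$ and a *head size* if $n\ge(1+\eta)d/\lambda^2$. Set

$$
\mathrm{cost}(n)=\begin{cases}d/\gamma^2,& n\text{ a tail size},\\ d^2/n,& n\text{ a head size}.\end{cases}
$$

**Theorem 3.3.** *Under Condition 3.1, the following hold.*

1. *(Memorization is necessary.) For every learner and every class $k$:*

   *(a) for any $n_k$,* $\quad\mathrm{adv}_k\le C\sqrt{(n_k+d)I_k}\,/\,d$;

   *(b) if $n_k$ is a tail size,* $\quad\mathrm{adv}_k\le C\gamma\sqrt{\min\{n_k,\ I_k/d\}}$.

2. *(Two-layer networks suffice.) Suppose each of $n_1,\dots,n_{K-1}$ is either a head size, or a tail size of at least $C\gamma^{-2}$. Then some learner outputs a network (1) of width $O(\gamma^{-2})$ with*
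$$
\max_k\mathcal L_k\le\varepsilon,\qquad \mathrm{mem}\le C\sum_{k<K}\mathrm{cost}(n_k).
$$
*If all these sizes are head sizes, width $O(1)$ suffices, and there is also a learner with $\max_k\mathcal L_k\le\varepsilon$ whose output has $O(d)$ bits.*

3. *(Tight law.) Under the hypothesis of Statement 2,*
$$
\mathrm{Mem}_\varepsilon=\Theta\Big(\sum_{k<K}\mathrm{cost}(n_k)\Big).
$$

The rarest class is absent from the sum because it can be recognized by elimination. For balanced classes of size $n$ and spiked noise with $\sqrt d\ll r\ll d$, the theorem gives three phases.

| Class size | Least memorization of an accurate learner |
|---|---|
| $n=o(d^2/r^2)$ | no learner has average accuracy above $1/K+o(1)$ |
| $Cd^2/r^2\le n\le(1-\eta)d/\lambda^2$ | $\Theta(d^3/r^2)$ |
| $n\ge(1+\eta)d/\lambda^2$ | $\Theta(d^2/n)$ |

The drop is largest when $r$ is a large constant multiple of $\sqrt d$. A one percent increase in the sample size across the threshold then lowers the cost from $\Theta(d^2)$ to $\Theta(d)$.

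**A constant fraction of the dataset must be kept.** At a tail size $n=C\gamma^{-2}$, accurate learning is possible and requires $\Omega(nd)$ nats of excess memorization. No example is a singleton or an outlier. In an imbalanced dataset with spiked noise, each tail class costs at least order $(d/r)^2$ times as much as a head class.

**Overparameterization is necessary for generalization.** A model stored in $s$ bits has $\mathrm{mem}\le s\log2$. At balanced tail sizes, every accurate learner therefore needs $\Omega(d/\gamma^2)$ bits, even though in setting (b) accurate classifiers with $O(d)$ bits exist. A network (1) with $b$-bit weights needs width $\Omega(\gamma^{-2}/b)$, which matches Statement 2 up to the factor $b$. Pruning, quantization and distillation cannot avoid this bound without additional data.

**Private learners fail on the tail.** Suppose that replacing one example changes the law of $M$ by at most $\rho$ in KL divergence. This covers pure and concentrated differential privacy, and hence Gaussian DP-SGD. Independence and convexity of KL divergence give

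$$
I_k\le\sum_{x\in S_k}I(M;x\mid\theta,\mathcal S\setminus x)\le\rho n_k .
$$

Every tail class thus has $\mathrm{adv}_k\le C\gamma\sqrt\rho$, which vanishes whenever $\rho=o(\gamma^{-2})$.

## 4 Proof Overview

We derive Theorem 3.3 from five lemmas, which are proved in Appendices A–C.

### 4.1 Proof of Statement 1 in Theorem 3.3

Fix $k$ and write $U=U_k$. For any $n\ge n_k$, append to $S_k$ another $n-n_k$ examples of class $k$ that the learner never sees. Write the result as $S=UD^{1/2}Z$, where $Z\in\mathbb R^{d\times n}$ is standard Gaussian. The other classes are independent of $(U,Z)$. Hence $U\to S\to M$ is a Markov chain, and

$$
I(M,U;Z)=I(M;Z\mid U)\le I_k .
$$

Put $\mathcal I=\min\{2I_k,n_kd\}$. For measurable $f:\mathbb R^d\to[0,1]$, let $a_f(U)=\mathbb E_\zeta f(UD^{1/2}\zeta)$. With the learned function $f=\mathbf 1\{h_M=k\}$,

$$
\mathrm{adv}_k=\mathbb E\Big[a_f(U)-\int a_f\Big]. \tag{2}
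$$

The first lemma bounds the effect of replacing the training noise by fresh noise. Its proof uses the Maurey–Pisier interpolation (Pisier, 1986).

**Lemma 4.1.** *Let $F(M,U,z)$ be continuously differentiable in $z$, with $\|\nabla_zF\|_F\le\ell(z)$. Let $Z'$ be a copy of $Z$ independent of everything else. Then*

$$
\big|\mathbb E[F(M,U,Z)-F(M,U,Z')]\big|\le\frac\pi2\sqrt{\mathcal I\cdot\mathbb E\,\ell(Z)^2}.
$$

The second is a fingerprinting inequality. Fingerprinting was introduced into privacy by Bun et al. (2014) and applied to mutual information by Livni (2023). Feldman et al. (2026) use a related score argument for PCA. We treat nonlinear functionals by solving a Poisson equation, as in Stein's method.

**Lemma 4.2.** *For each $f$, let $g_f$ be a smooth $\ell$-Lipschitz function on $SO(d)$. Then the learned $f$ satisfies*

$$
\Big|\mathbb E\Big[g_f(U)-\int g_f\Big]\Big|\le\frac{C\ell}{d}\sqrt{(n+d)\mathcal I}.
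$$

*Moreover, every $a_f$ is smooth and $C$-Lipschitz.*

Taking $g_f=a_f$ and $n=n_k$ proves Statement 1(a). At tail sizes this bound lacks the factor $\gamma$. To gain that factor, we study the posterior of $U$ given $S$:

$$
\pi_S(dU)\propto\exp\big(\tfrac12\langle B_U,SS^\top\rangle\big)\,dU,\qquad B=I-D^{-1},\quad B_U=UBU^\top. \tag{3}
$$

Call $S$ *regular* if $\operatorname{Var}_{\pi_S}g\le(L/d)\,\mathbb E_{\pi_S}\|\nabla g\|^2$ for all smooth $g$, where $L$ is a constant. For the rest of this subsection, set

$$
(n,n')=\begin{cases}(\lfloor c_0d\rfloor,\ 2\lfloor c_0d\rfloor)&\text{in setting (a)},\\ (\lfloor(1-\eta)d/\lambda^2\rfloor,\ \lfloor(1-\eta/2)d/\lambda^2\rfloor)&\text{in setting (b)},\end{cases}
$$

where $c_0$ is a small constant and $C_0\ge1/c_0$. Then $n$ is at least every tail size, and both $n$ and $n'-n$ are $\Theta(d)$.

**Lemma 4.3.** *For suitable constants $L$ and $c_0$, a sample with $n$ or $n'$ columns is regular with probability at least $1-Ce^{-cd}$.*

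This is the step at which the BBP threshold enters the lower bound. Regularity implies that the Bayes predictor depends only weakly on the sample.

**Lemma 4.4.** *Let $\Phi_f(S)=\mathbb E_{\pi_S}a_f$ and $G(S)=\sup_f\|\nabla\Phi_f(S)\|_F$. Then $G(OS)=G(S)$ for all $O\in SO(d)$, and $\mathbb E\,G(S)^2\le C\gamma^2/d$.*

Define $b_f(U)=\mathbb E_{Z'}\Phi_f(UD^{1/2}Z')$. The tower property gives $\int b_f=\int a_f$ for each fixed $f$. The Markov property gives $\mathbb E\,a_f(U)=\mathbb E\,\Phi_f(S)$ for the learned $f$. Thus (2) becomes

$$
\mathrm{adv}_k=\mathbb E[\Phi_f(S)-b_f(U)]+\mathbb E\Big[b_f(U)-\int b_f\Big].
$$

Lemma 4.1 with $\ell(z)=\sqrt\kappa\,G(D^{1/2}z)$ bounds the first term by $C\gamma\sqrt{\mathcal I/d}$.

For the second term, $b_f$ is smooth because it is the integral of a bounded function against a Gaussian density that depends smoothly on $U$. By Cauchy–Schwarz and Lemma 4.4, its Lipschitz constant is at most

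$$
\mathbb E\big[G(D^{1/2}Z')\,\|D^{1/2}Z'\|\big]\le C\gamma .
$$

Lemma 4.2 therefore bounds the second term by $C\gamma\sqrt{\mathcal I/d}$ as well. This proves Statement 1(b). ∎

### 4.2 Proof of Statements 2 and 3 in Theorem 3.3

A *detector* for class $k$ with margin $\mu\in(0,1/2]$ is a random matrix $R_k$, computed from $S_k$, such that each of the following has probability at least $1-\varepsilon/(2K)$:

- $\|R_kx\|\ge(1+\mu)\|x\|$, when $x$ is a fresh example of class $k$;
- $\|R_kx\|\le(1-\mu)\|x\|$, when $x$ is a fresh example of any given other class.

**Lemma 4.5.** *For a tail size $n_k\ge C\gamma^{-2}$, there is a detector with margin $c\gamma$. For a head size, there is one with margin $c$. In both cases $I(R_k;S_k\mid U_k)\le C\,\mathrm{cost}(n_k)$. For a head size, there is also a detector with margin $c$ that is described by $O(d)$ bits.*

Use independent detectors for $k<K$, let $\mu$ be their smallest margin, and set $R_K=I$. The rule $\arg\max_k\|R_kx\|$ has loss at most $\varepsilon/2$ on each class. This gives the $O(d)$-bit learner.

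To obtain a network, take $w_{k,i}=R_k^\top g_{k,i}$ with independent standard Gaussian vectors $g_{k,i}$. Given $R_k$ and $x$, the output $F_k(x)$ is $\|R_kx\|$ times an average of $m$ independent copies of $\sigma(N(0,1))$. Take $m=\lceil C\mu^{-2}\rceil$. By Chebyshev's inequality, with probability at least $1-\varepsilon/2$, all $K$ averages are within a factor $1\pm\mu/4$ of their common mean. The network is correct whenever this happens and the detectors succeed. Data processing and independence give

$$
\mathrm{mem}\le\sum_{k<K}I(R_k;S_k\mid U_k),
$$

which proves Statement 2.

For Statement 3, consider any learner with all losses at most $1/4$. At most one class has $p_k>1/2$, so there is a $j$ such that $\mathrm{adv}_k\ge1/4$ for all $k\ne j$. Statement 1 gives $I_k\ge c\,\mathrm{cost}(n_k)$ for $k<K$ with $k\ne j$. If $j<K$, then $n_K\le n_j$, so Statement 1 applied to class $K$ also gives $I_K\ge c\,\mathrm{cost}(n_j)$. Summing over classes yields the matching lower bound. ∎

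## 5 Conclusions

In this model, using class-dependent noise from few examples requires memorizing it. The noise correlation ratio determines how much must be kept. For spiked noise, the BBP threshold separates classes that must be memorized from classes that admit a short learned description.

Our networks are constructed explicitly, and we do not claim that gradient descent attains the optimal memorization. We also leave open the critical window around the threshold, and non-Gaussian noise.

## Impact Statement

These results show that accuracy on rare classes can conflict with both privacy and model compression, regardless of the training method. They bound retained information and do not give a procedure for reconstructing individual examples.

## A Key Lemmas

Besides standard Gaussian and matrix inequalities, we use the following published facts.

**(F1)** On a compact connected Riemannian manifold, suppose $\mathrm{Ric}+\nabla^2\mathcal H\succeq\rho>0$. Then the probability measure proportional to $e^{-\mathcal H}d\mathrm{vol}$ satisfies $\operatorname{Var}g\le\rho^{-1}\mathbb E\|\nabla g\|^2$. If $\mathcal H=0$, then also $\|\nabla e^{t\Delta}g\|_\infty\le e^{-\rho t}\|\nabla g\|_\infty$ (Bakry et al., 2014). The Ricci curvature of $SO(d)$ is $(d-2)/4$ (Anderson et al., 2010, Appendix F).

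**(F2)** A standard Gaussian $Z\in\mathbb R^{d\times p}$ satisfies $\mathbb P(\|Z\|>\sqrt d+\sqrt p+t)\le e^{-t^2/2}$. For $p\ge d$, we have $\mathbb E\|ZZ^\top/p-I\|^2\le Cd/p$ (Vershynin, 2018).

**(F3)** If $p/d\to\alpha>0$, the spectral distribution of $ZZ^\top/d$ converges almost surely to a Marchenko–Pastur law with right edge $z_\alpha=(1+\sqrt\alpha)^2$. For $z>z_\alpha$, the integral of $(z-x)^{-1}$ under this law is

$$
\mathsf g_\alpha(z)=\frac{z+1-\alpha-\sqrt{(z+1-\alpha)^2-4z}}{2z},\qquad\text{so that }\ \mathsf g_\alpha(z_\alpha+)=\frac1{1+\sqrt\alpha}.
$$

**(F4)** Take $p$ samples from $N(0,I+\lambda P_q)$, where $P_q$ is a projection of fixed rank $q$ and $p/d\to\alpha>\lambda^{-2}$. The top $q$ eigenvalues of the sample covariance converge almost surely to $(1+\lambda)(1+1/(\alpha\lambda))$ (Baik & Silverstein, 2006; the transition is due to Baik et al., 2005).

Applying (F1) directly on $SO(d)$ is standard for weakly tilted measures, but it does not reach the BBP threshold. The next lemma changes the metric first. Its trace hypothesis corresponds to the high-temperature condition of the spherical spin glass (Kosterlitz et al., 1976).

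**Lemma A.1.** *For every $\omega\ge1$ there is $c_1>0$ with the following property. Let $1\le p\le c_1d$, and let $\Omega\in\mathbb R^{d\times d}$ and $Q\in\mathbb R^{p\times p}$ be symmetric with*

$$
\omega^{-1}I\preceq\Omega\preceq\omega I,\qquad\operatorname{Tr}\Omega\ge d,\qquad\|Q-I\|\le c_1 .
$$

*Let $V$ denote the first $p$ columns of $U$. Then the probability measure proportional to $\exp(-\frac d2\operatorname{Tr}(QV^\top\Omega^{-1}V))\,dU$ satisfies $\operatorname{Var}g\le(12\omega/d)\,\mathbb E\|\nabla g\|^2$.*

*Proof.* Constants in this proof depend only on $\omega$.

**Step 1: Change of metric.** The matrix $Y=\Omega^{-1/2}V$ lies on the compact connected manifold $\mathcal N=\{Y:\phi(Y)=I\}$, where $\phi(Y)=Y^\top\Omega Y$. Put $W=Y^\top\Omega^2Y$, so that $\omega^{-1}I\preceq W\preceq\omega I$. On symmetric $p\times p$ matrices, define $\mathcal K_A(\Lambda)=A\Lambda+\Lambda A$.

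The adjoint of $d\phi$ is $\Lambda\mapsto2\Omega Y\Lambda$. Thus the normal space is $\{\Omega Y\Lambda:\Lambda=\Lambda^\top\}$, and $d\phi\,d\phi^*=2\mathcal K_W$.

Under Haar measure, the law of $V$ is Lebesgue measure conditioned on $V^\top V=I$. By the coarea formula, the law of $Y$ under the tilted measure is proportional to $e^{-\mathcal H}d\mathrm{vol}_{\mathcal N}$, where

$$
\mathcal H(Y)=\tfrac d2\operatorname{Tr}(YQY^\top)+\tfrac12\log\det\mathcal K_W .
$$

**Step 2: Ricci curvature.** Differentiating $\phi=I$ twice gives the second fundamental form

$$
\mathrm{II}(X,E)=-\Omega Y\,\mathcal K_W^{-1}(X^\top\Omega E+E^\top\Omega X).
$$

Fix a unit tangent vector $X$ and set $\Lambda=\mathcal K_W^{-1}(2X^\top\Omega X)$. Since $\mathcal K_W^{-1}(A)=\int_0^\infty e^{-tW}Ae^{-tW}dt$, we have $\Lambda\succeq0$. Also $\operatorname{Tr}(W\Lambda)=\operatorname{Tr}(X^\top\Omega X)\le\omega$, so $\operatorname{Tr}\Lambda\le\omega^2$.

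For a tangent vector $E$, write $\Lambda_E=\mathcal K_W^{-1}(2E^\top\Omega E)$. Then

$$
\langle\mathrm{II}(X,X),\mathrm{II}(E,E)\rangle=\operatorname{Tr}(\Lambda W\Lambda_E)=\tfrac12\operatorname{Tr}(\Lambda\,\mathcal K_W\Lambda_E)=\operatorname{Tr}(\Lambda E^\top\Omega E).
$$

For an orthonormal tangent basis $(E_a)$, the Gauss equation therefore reads

$$
\mathrm{Ric}(X,X)=\sum_a\operatorname{Tr}(\Lambda E_a^\top\Omega E_a)-\sum_a\|\mathrm{II}(X,E_a)\|_F^2 .
$$

The quadratic form $E\mapsto\operatorname{Tr}(\Lambda E^\top\Omega E)$ is nonnegative on $\mathbb R^{d\times p}$ and has trace $\operatorname{Tr}\Omega\operatorname{Tr}\Lambda$. The normal space lies in $\operatorname{col}(\Omega Y)\otimes\mathbb R^p$, on which the form has trace at most $\omega p\operatorname{Tr}\Lambda$. The second sum is at most $C\sum_a\|X^\top\Omega E_a\|_F^2\le Cp\|\Omega X\|_F^2$. Hence

$$
\mathrm{Ric}(X,X)\ge\operatorname{Tr}\Omega\operatorname{Tr}\Lambda-Cp. \tag{4}
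$$

**Step 3: Hessian.** Along the geodesic with $\dot Y=X$, we have $\ddot Y=-\Omega Y\Lambda$. Since $Y^\top\Omega Y=I$, the first term of $\mathcal H$ has second derivative

$$
d\operatorname{Tr}(XQX^\top)-d\operatorname{Tr}(Q\Lambda)\ge(1-c_1)d-(1+c_1)d\operatorname{Tr}\Lambda. \tag{5}
$$

For the second term, $\|\dot W\|_F\le C$, and

$$
\ddot W=2X^\top\Omega^2X-\Lambda Y^\top\Omega^3Y-Y^\top\Omega^3Y\Lambda
$$

has $\|\ddot W\|_*\le C$. The operator $\mathcal K_A$ is a restriction of $A\otimes I+I\otimes A$, so $\|\mathcal K_A\|_*\le2p\|A\|_*$ and $\|\mathcal K_A\|_F^2\le4p\|A\|_F^2$. Together with $\|\mathcal K_W^{-1}\|\le\omega/2$, this gives

$$
\big|(\log\det\mathcal K_W)''\big|=\big|\operatorname{Tr}(\mathcal K_W^{-1}\mathcal K_{\ddot W})-\operatorname{Tr}\big((\mathcal K_W^{-1}\mathcal K_{\dot W})^2\big)\big|\le Cp. \tag{6}
$$

Because $\operatorname{Tr}\Omega\ge d$, the leading term of (4) cancels the term $-d\operatorname{Tr}\Lambda$ in (5). For small $c_1$,

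$$
(\mathrm{Ric}+\nabla^2\mathcal H)(X,X)\ge(1-c_1-c_1\omega^2)d-Cp\ge d/2 .
$$

Apply (F1) and return to $V=\Omega^{1/2}Y$. Every smooth function $g_0(V)$ satisfies $\operatorname{Var}g_0\le(2\omega/d)\,\mathbb E\|\nabla g_0\|^2$.

**Step 4: Lift to $SO(d)$.** Given $V$, the matrix $U$ is uniform on an isometric copy of $SO(d-p)$. By (F1), $\mathbb E\operatorname{Var}(g\mid V)\le(8/d)\,\mathbb E\|\nabla g\|^2$.

The function $g_0(V)=\mathbb E[g\mid V]$ is an average of right translates of $g$, and right translations are isometries. Write $U=[V,V_\perp]$. A tangent vector $VJ_1+V_\perp J_2$ at $V$ lifts to

$$
U\begin{pmatrix}J_1&-J_2^\top\\ J_2&0\end{pmatrix},
$$

whose norm is larger by a factor of at most $\sqrt2$. Hence $\|\nabla g_0\|^2\le2\,\mathbb E[\|\nabla g\|^2\mid V]$. The law of total variance gives the constant $(8+4\omega)/d\le12\omega/d$. ∎

## B Memorization Analysis

### B.1 Proof of Lemma 4.1

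For $0\le t\le\pi/2$, let $Z_t=Z\sin t+Z'\cos t$ and $\dot Z_t=Z\cos t-Z'\sin t$. These are independent standard Gaussian matrices. Put $m_t=\mathbb E[\dot Z_t\mid M,U,Z_t]$. Then

$$
\mathbb E[F(M,U,Z)-F(M,U,Z')]=\int_0^{\pi/2}\mathbb E\langle\nabla_zF(M,U,Z_t),m_t\rangle\,dt .
$$

A distribution with mean $a$ has KL divergence at least $\|a\|^2/2$ from the standard Gaussian. Therefore

$$
\tfrac12\mathbb E\|m_t\|_F^2\le I(\dot Z_t;M,U,Z_t)=I(\dot Z_t;M,U\mid Z_t)\le I(Z,Z';M,U)\le I_k .
$$

The last $n-n_k$ columns of $\dot Z_t$ are independent of $(M,U,Z_t)$, so the corresponding columns of $m_t$ vanish. This gives $\mathbb E\|m_t\|_F^2\le n_kd$. Thus $\mathbb E\|m_t\|_F^2\le\mathcal I$, and Cauchy–Schwarz finishes the proof. ∎

### B.2 Proof of Lemma 4.2

For a skew-symmetric $J$, put $T_J=\frac12D^{1/2}(JB-BJ)D^{1/2}$. This matrix is symmetric with zero diagonal, and $\|T_J\|_F\le C\|J\|_F$. Hold $S=UD^{1/2}Z$ fixed. By (3), the derivative of $\log\pi_S$ along $t\mapsto Ue^{tJ}$ at $t=0$ is $\langle T_J,ZZ^\top\rangle$.

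Let $\psi_f=\int_0^\infty e^{t\Delta}(g_f-\int g_f)\,dt$. Then $-\Delta\psi_f=g_f-\int g_f$. By (F1), $\nabla\psi_f(U)=UJ$ for a skew-symmetric $J=J(f,U)$ with $\|J\|_F\le4\ell/(d-2)$.

Given $(S,M)$, the law of $U$ is $\pi_S$. Integration by parts under $\pi_S$ gives

$$
\mathbb E\Big[g_f(U)-\int g_f\Big]=\mathbb E\langle\nabla\psi_f,\nabla\log\pi_S\rangle=\mathbb E\langle T_{J(f,U)},ZZ^\top\rangle .
$$

Apply Lemma 4.1 to $F(M,U,z)=\langle T_{J(f,U)},zz^\top\rangle$. Its gradient has norm at most $C\ell\|z\|/d$. Also $\mathbb E F(M,U,Z')=0$, because $T_J$ is traceless. The bound now follows from (F2).

Finally, $a_f$ is the integral of a bounded function against a Gaussian density, so it is smooth. Its derivative along $Ue^{tJ}$ is $\mathbb E[f(UD^{1/2}\zeta)\,\zeta^\top T_J\zeta]$, which is at most $\sqrt2\|T_J\|_F$ in absolute value. ∎

### B.3 Proof of Lemma 4.3

Let $S$ have $p\in\{n,n'\}$ columns.

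**Setting (a).** Put $Q=S^\top S/d$. For a unit vector $v$, the variable $v^\top Qv$ has the law of $\zeta^\top D\zeta/d$, whose mean is one. Bernstein's inequality and a $1/4$-net give

$$
\mathbb P\big(\|Q-I\|>c_1(\kappa)\big)\le2\cdot9^pe^{-cd}.
$$

Choose $c_0$ small enough that this is exponentially small and $p\le c_1d$. On the complementary event, write $S=O(dQ)^{1/2}$ with $O^\top O=I$, and complete $O$ to $\tilde O\in SO(d)$.

The map $U\mapsto U^\top\tilde O$ is an isometry that preserves Haar measure. The first $p$ columns of its image are $V=U^\top O$, and (3) is proportional to $\exp(-\frac d2\operatorname{Tr}(QV^\top D^{-1}V))$. Lemma A.1 applies with $\Omega=D$.

**Setting (b).** Rescale the data so that $\Sigma=I+\lambda P$, where $P=VV^\top$ and $V$ consists of the first $r$ columns of $U$. Put $\beta=\lambda/(1+\lambda)$. Since $\operatorname{Tr}(V^\top V)$ is constant, for any $z>\|S\|^2/d$,

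$$
\pi_S(dU)\propto\exp\big(-\tfrac d2\operatorname{Tr}(V^\top\Omega^{-1}V)\big)\,dU,\qquad\Omega=\beta^{-1}(zI-SS^\top/d)^{-1}.
$$

Here $p=\lfloor\alpha d\rfloor$ for a constant $\alpha<\lambda^{-2}$. This inequality is equivalent to $\beta<1/(1+\sqrt\alpha)$. By (F3), we can therefore fix constants $z>z_1>z_\alpha$ with $\mathsf g_\alpha(z)>\beta$. We show that, except with exponentially small probability,

$$
\|S\|^2\le z_1d\qquad\text{and}\qquad\operatorname{Tr}\Omega\ge d. \tag{7}
$$

On this event, the eigenvalues of $\Omega$ lie between $1/(\beta z)$ and $1/(\beta(z-z_1))$. Lemma A.1 then applies with $Q=I$ and $r$ columns, provided $C_0$ is large.

*The norm.* Given $U$, write $S=\Sigma^{1/2}Z$ in law. For $u\in\Sigma^{1/2}\mathbb S^{d-1}$ and $v\in\mathbb S^{p-1}$, compare the process $u^\top Zv$ with $\langle g,u\rangle+\|u\|\langle h,v\rangle$, where $g,h$ are independent standard Gaussian vectors. The mean squared increments of the second process exceed those of the first by

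$$
\|u-u'\|^2-2\big(\|u\|\|u'\|-\langle u,u'\rangle\big)\langle v,v'\rangle\ge(\|u\|-\|u'\|)^2\ge0 .
$$

Write $u=\Sigma^{1/2}w$ and $t=\|Pw\|^2$. Then $\|u\|=\sqrt{1+\lambda t}$ and $\langle g,u\rangle\le\sqrt{1-t}\,\|g\|+\sqrt{1+\lambda}\,\|Pg\|$. The Sudakov–Fernique inequality gives

$$
\mathbb E\|S\|\le\max_{0\le t\le1}\Big\{\sqrt{(1-t)d}+\sqrt{(1+\lambda t)p}\Big\}+C\sqrt r=\sqrt d+\sqrt p+C\sqrt r .
$$

The equality holds because the function in braces is concave and has derivative $(\lambda\sqrt p-\sqrt d)/2<0$ at zero. Since $r\le d/C_0$, Gaussian concentration gives the first part of (7).

*The trace.* Let $s_1,\dots,s_d$ be the singular values of $S$, padded with zeros, and set

$$
\tau(S)=\frac1d\sum_{i=1}^d\frac1{z-\min\{s_i^2/d,\ z_1\}} .
$$

By Mirsky's inequality, $|\tau(S)-\tau(S')|\le C\|S-S'\|_F/d$. By (F3), $\mathbb E\tau(Z)\to\mathsf g_\alpha(z)$. Also $\mathbb E\|S-Z\|_F\le C\sqrt{rd}$. For large $C_0$, it follows that $\mathbb E\tau(S)\ge\beta+c$. Gaussian concentration gives $\tau(S)\ge\beta$ except with probability $e^{-cd^2}$. When $\|S\|^2\le z_1d$, we have $\operatorname{Tr}\Omega=d\tau(S)/\beta$. This proves (7). ∎

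### B.4 Proof of Lemma 4.4

Invariance follows from $\Phi_f(OS)=\Phi_{f\circ O}(S)$. For a sample of any size, define

$$
u(S)=\sup_{\|H\|_F\le1}\operatorname{Var}_{\pi_S}\langle B_U,H\rangle,\qquad v_f(S)=\operatorname{Var}_{\pi_S}a_f .
$$

By (3), the derivative of $\Phi_f$ in direction $E$ is $\operatorname{Cov}_{\pi_S}(a_f,\langle B_U,ES^\top\rangle)$. Hence

$$
\|\nabla\Phi_f(S)\|_F^2\le\|S\|^2\,u(S)\,v_f(S). \tag{8}
$$

Both $\|B\|_F^2$ and $\mathrm{KL}(N(0,UDU^\top)\,\|\,N(0,I))$ are at most $Cd\gamma$. Using Pinsker's inequality for $v_f$, every $S$ therefore satisfies

$$
u(S)\le Cd\gamma,\qquad v_f(S)\le Cd\gamma. \tag{9}
$$

We improve both bounds to $C\gamma/d$ for typical $S$.

**Step 1: Linear statistics.** Let $S$ be regular. The posterior is invariant under flipping the signs of two columns of $U$, so $\mathbb E_{\pi_S}U=0$. Regularity applied to $\langle w,Ue_j\rangle$ gives $\mathbb E_{\pi_S}[Ue_je_j^\top U^\top]\preceq(L/d)I$. Summing with weights $B_{jj}^2$ yields $\mathbb E_{\pi_S}B_U^2\preceq C\gamma I$.

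It suffices to consider symmetric $H$. A second use of regularity gives

$$
\operatorname{Var}_{\pi_S}\langle B_U,H\rangle\le\frac{4L}d\,\mathbb E_{\pi_S}\|HUB\|_F^2=\frac{4L}d\operatorname{Tr}\big(H^2\,\mathbb E_{\pi_S}B_U^2\big).
$$

Thus $u(S)\le C\gamma/d$.

**Step 2: Arbitrary classifiers.** Let $X=UD^{1/2}Z'$ consist of $N=n'-n$ further examples. Call the $n$-column sample $S$ *good* if it is regular and

$$
\mathbb P([S,X]\text{ is not regular}\mid S)\le d^{-8}.
$$

By Lemma 4.3 and Markov's inequality, $S$ is good except with probability $Cd^8e^{-cd}$. This event does not depend on $f$.

Fix a good $S$ and any $f$. For the rest of this step, condition on $S$ and write $v=v_f(S)$. Regularity and Lemma 4.2 give $v\le C/d$.

Let $\bar f$ be the average of $f$ over the columns of $X$. Let $\Psi(X)=\Phi_f([S,X])=\mathbb E[a_f(U)\mid X]$. Since $\mathbb E[\bar f\mid U]=a_f(U)$,

$$
v=\operatorname{Cov}(a_f(U),\bar f)=\operatorname{Cov}(\Psi(X),\bar f),\qquad\operatorname{Var}\bar f\le v+\frac1N\le\frac Cd .
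$$

Cauchy–Schwarz gives

$$
v^2\le\frac Cd\operatorname{Var}\Psi(X). \tag{10}
$$

The pair $(U,Z')$ has a product law. Tensorizing the Poincaré inequalities of $\pi_S$ and of the Gaussian measure gives

$$
\operatorname{Var}\Psi(X)\le C\,\mathbb E\big[(1+\|Z'\|^2/d)\,\|\nabla\Psi(X)\|_F^2\big].
$$

The proof of (8), with $E$ supported on the new columns, shows that

$$
\|\nabla\Psi(X)\|_F^2\le\|X\|^2\,u([S,X])\,v_f([S,X]).
$$

Consider the event that $[S,X]$ is regular and $\|Z'\|\le C\sqrt d$. On it, Step 1 bounds the integrand by $C\gamma\,v_f([S,X])$. The law of total variance gives $\mathbb E\,v_f([S,X])\le v$.

The complementary event has probability at most $Cd^{-8}$. By (9), (F2) and Cauchy–Schwarz, it contributes at most $Cd\,(d\gamma)^2d^{-4}=C\gamma^2/d$. Substituting both contributions into (10),

$$
v^2\le C\,\frac\gamma d\,v+C\Big(\frac\gamma d\Big)^2 .
$$

Hence $v\le C\gamma/d$, uniformly in $f$.

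**Step 3: Conclusion.** By (8), $G(S)^2\le C\|S\|^2\gamma^2/d^2$ for good $S$. By (9), $G(S)^2\le C\|S\|^2d^2\gamma^2$ for all $S$. Taking expectations, with (F2) and Cauchy–Schwarz on the exceptional event, gives $\mathbb E\,G(S)^2\le C\gamma^2/d$. ∎

## C Test Loss Analysis

We prove Lemma 4.5. Drop the class index, so that $n=n_k$, and let $\hat\Sigma=SS^\top/n$. Call a test example *own* if it comes from this class and *foreign* otherwise. For a foreign example, $x/\|x\|$ is uniform on the sphere and independent of $(U,S,R)$.

We write $O_P(t)$ for a variable that, for each $\delta>0$, is at most $C_\delta t$ in absolute value with probability $1-\delta$. The constant $C_\delta$ does not depend on $C_0$ or on the parameters $q,\xi,C_1$ chosen below. It suffices to separate the own and foreign values of $\|Rx\|^2/\|x\|^2$, because a deterministic rescaling of $R$ then gives a detector.

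We use the variational bound $I(R;S\mid U)\le\mathbb E\,\mathrm{KL}(P_{R\mid S}\,\|\,Q_U)$, which holds for any family of laws $Q_U$.

### C.1 Tail Sizes

Let $R$ have rows $w_i^\top/\sqrt q$ for $i\le q$, where

$$
w_i=z_i+Sg_i/\sqrt n
$$

and $z_i,g_i$ are independent standard Gaussian vectors. Each row is a random initialization plus a linear combination of the training noise. Given $S$, the $w_i$ are independent $N(0,I+\hat\Sigma)$ vectors. With $t=x^\top\Sigma x/\|x\|^2$,

$$
\frac{\|Rx\|^2}{\|x\|^2}\overset{d}=\Big(1+t\,\frac{\chi_n^2}n\Big)\frac{\chi_q^2}q .
$$

For an own example,

$$
t-1=\frac{\zeta^\top(D^2-D)\zeta}{\zeta^\top D\zeta}=\gamma+O_P\big(\sqrt{\gamma/d}\big),
$$

since the numerator has mean $d\gamma$ and variance at most $2\kappa^2d\gamma$. For a foreign example, $t-1$ has the law of $\zeta^\top(D-I)\zeta/\|\zeta\|^2$, which is $O_P(\sqrt{\gamma/d})$. Because $n\le Cd$ and $\gamma\le\kappa$,

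$$
\frac{\|Rx\|^2}{\|x\|^2}=2+\gamma\mathbf 1_{\mathrm{own}}+O_P(n^{-1/2}+q^{-1/2}).
$$

Taking $n\ge C\gamma^{-2}$ and $q=\lceil C\gamma^{-2}\rceil$ gives margin $c\gamma$.

For the information bound, compare each $w_i$ with $N(0,I+\Sigma)$. Since $\mathbb E[\hat\Sigma\mid U]=\Sigma$, the trace terms of the Gaussian KL divergence cancel in expectation. Thus

$$
I(R;S\mid U)\le\frac q2\,\mathbb E\log\frac{\det(I+\Sigma)}{\det(I+\hat\Sigma)}\le\frac{qd}2\le\frac{Cd}{\gamma^2}.
$$

### C.2 Head Sizes: A Detector with $O(d)$ Bits

Rescale the data so that $\Sigma=I+\lambda P$. Keep only $p=\lceil\alpha d\rceil$ examples, where $\alpha=(1+\eta)/\lambda^2$, and write $S=\Sigma^{1/2}Z$ in law. For a constant $q\le r$, let $\hat V$ contain the top $q$ eigenvectors of $SS^\top$.

Choose a rank-$q$ projection $P_q\preceq P$. Then $Z^\top\Sigma Z\succeq Z^\top(I+\lambda P_q)Z$. Moreover, since $\alpha\lambda^2>1$,

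$$
(1+\lambda)\Big(1+\frac1{\alpha\lambda}\Big)>(1+\alpha^{-1/2})^2 .
$$

By (F2) and (F4), there is a constant $\nu>0$, independent of $q$, such that the $q$-th eigenvalue of $SS^\top$ is at least $(1+\nu)\|Z\|^2$ with probability tending to one as $d\to\infty$. The convergence is uniform in $r\ge q$. Since $w^\top SS^\top w\le\|Z\|^2\,w^\top\Sigma w$ for all $w$, this event implies $\hat V^\top\Sigma\hat V\succeq(1+\nu)I$.

Put $R_0=\sqrt{d/q}\,\hat V^\top$. For a foreign example, $\|R_0x\|^2/\|x\|^2=1+O_P(q^{-1/2})$. For an own example, on the event above, the ratio is at least $1+\nu-O_P(q^{-1/2}+r/d)$.

Now round each column of $\hat V$ to a fixed $\xi$-net of the sphere with at most $(3/\xi)^d$ points, and let $R$ be the resulting matrix. For either kind of example, $\mathbb E\|(R-R_0)x\|^2\le C\xi^2d$. Rounding therefore changes $\|R_0x\|/\|x\|$ by $O_P(\xi)$.

Choose $q$ large, $\xi$ small, and then $C_0$ large. This gives a constant margin. The matrix $R$ is described by $O(d)$ bits, so $I(R;S\mid U)\le Cd$. For any fixed $C_1$, this is $O(d^2/n)$ when $n\le C_1d$.

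### C.3 Head Sizes with $n\ge C_1d$

Keep the normalization $\Sigma=I+\lambda P$, and let $\hat P$ project onto the top $r$ eigenvectors of $\hat\Sigma$. The Davis–Kahan inequality gives $\|\hat P-P\|\le2\|\hat\Sigma-\Sigma\|/\lambda$. Since $\hat P-P$ has rank at most $2r$, (F2) implies

$$
\mathbb E\|\hat P-P\|_F^2\le Crd/n. \tag{11}
$$

Let $R$ have rows $w_i^\top/\sqrt q$ for $i\le q$, where $w_i=z_i+\sqrt{d/r}\,\hat Pg_i$ and $z_i,g_i$ are independent standard Gaussian vectors. Then

$$
\frac{\|Rx\|^2}{\|x\|^2}\overset{d}=\Big(1+\frac dr\,\frac{\|\hat Px\|^2}{\|x\|^2}\Big)\frac{\chi_q^2}q .
$$

For a foreign example, this is $2+O_P(r^{-1/2}+q^{-1/2})$. For an own example, $\|Px\|^2$ has the law of $(1+\lambda)\chi_r^2$, and (11) gives $\mathbb E\|(\hat P-P)x\|^2\le Crd/n$. The ratio is therefore

$$
2+\lambda+O_P\big(r^{-1/2}+q^{-1/2}+\sqrt{d/n}+r/d\big).
$$

Taking the constants $q$, $C_1$ and $C_0$ large gives a constant margin.

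Finally, let $Q_U$ be the law of the same construction with $P$ in place of $\hat P$. Conditioning on the $g_i$ and using joint convexity of KL divergence, we obtain

$$
I(R;S\mid U)\le\frac{qd}{2r}\,\mathbb E\|\hat P-P\|_F^2\le\frac{Cd^2}n .
$$

This completes the proof of Lemma 4.5, and hence of Theorem 3.3. ∎
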